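\documentclass[11pt]{article}
\usepackage[left=1in,right=1in,top=1in,bottom=1.5in]{geometry}
\usepackage[skip=5pt, indent=10pt]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{bbm}
\usepackage{times}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbbm 1}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
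\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\btheta}{{\boldsymbol \theta}}
\newcommand{\bmu}{{\boldsymbol \mu}}
\newcommand{\bPsi}{{\boldsymbol \Psi}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\z}{\mathfrak z}
\newcommand{\ttD}{\mathtt D}
\newcommand{\ttL}{\mathtt L}
\newcommand{\oA}{\overline{A}}
\newcommand{\myendproof}{\hfill$\blacksquare$}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Alg}[Th]{Algorithm}
\newtheorem{As}[Th]{Assumption}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}

\title{Score-based Change Point Detection\\ with Minimax Optimal Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax detection delay in the score-based change point model of Markovich and Puchkin. Let $d$ be the number of features, let $\eps \le 1$ be the distance between the fitted pre-change and post-change scores, and let $\ttL = \log(\tau^*/\delta)$, where $\tau^*$ is the change point and $\delta$ is the error probability. The known bounds certify a delay of order $(d + \ttL)^2 \ttL / \eps^2$ at best, and they blow up as the regularization vanishes. Under the same tail assumption, and for a long enough pre-change period, we show that the optimal delay is of order $\min\{\kappa \ttD, d + \ttD\}$. Here $\ttD = (\sqrt{d \ttL} + \ttL)/\eps^2$, and $\kappa$ compares the curvatures of the expected loss before and after the change. This rate is attained by an algorithm that needs no tuning and no regularization and runs in time nearly linear in the length of the stream. Before the change, its test statistic stays below $\log(1/\delta)$ with probability at least $1 - \delta$, whatever the distribution of the data.
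\end{abstract}

\section{Introduction}

Let $\bX_1, \bX_2, \dots$ be independent random vectors in a Euclidean space $\cX$, revealed one at a time. The first $\tau^*$ of them follow a density $\sfp$ and the others follow a density $\sfq$. We know neither the densities nor $\tau^*$, and $\tau^* = \infty$ means that no change occurs. An online detection procedure is a stopping time $\widehat\tau$. It should keep the false alarm probability $\p(\widehat\tau \le \tau^*, \widehat\tau < \infty)$ below a level $\delta$ and make the delay $\widehat\tau - \tau^*$ small. For known densities, the theory was founded by \citet{page54}, \citet{shiryaev63} and \citet{lorden71}. For unknown ones, non-asymptotic results concern mostly mean shifts. \citet{yu23}, \citet{chen22} and \citet{moen25} treat Gaussian or sub-Gaussian noise, the last paper also covers covariance changes, and \citet{tang26} allow heavy tails and contamination. For general classes of distributions, \citet{saha26} and \citet{bhattacharyya26} obtain first-order asymptotic optimality. The noise-contrastive procedure of \citet{puchkin22} works with $d$ bounded features and has a finite-sample delay bound proportional to $d$ times a logarithmic factor. Finally, score matching \citep{hyvarinen05} lets one avoid normalizing constants. It was applied to change detection by \citet{wu23}, who assume that both scores are known, and scores estimated from reference samples of both distributions are used by \citet{adibi26}.

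Our starting point is the work of \citet{markovich24}, where both scores are learned from the stream. They fix a feature map $\bPsi : \cX \to \R^d$ and a regularization parameter $\gamma$, approximate scores by the vector fields $\nabla \bPsi(\bx)^\top \btheta$, and use the losses
\begin{equation}
    \label{eq:loss}
    \ell_t(\btheta) = \frac12 \btheta^\top A_t \btheta - \bb_t^\top \btheta,
    \qquad
    A_t = \nabla \bPsi(\bX_t) \nabla \bPsi(\bX_t)^\top + \gamma I_d,
    \qquad
    \bb_t = -\Delta \bPsi(\bX_t).
\end{equation}
Write $\oA_\sfp, \oA_\sfq$ for the means of $A_t$ before and after the change, and $\btheta_\sfp, \btheta_\sfq$ for the minimizers of the two expected losses. The size $\eps$ of the change is defined by
\begin{equation}
    \label{eq:eps}
    \eps^2 = (\btheta_\sfp - \btheta_\sfq)^\top \oA_\sfq (\btheta_\sfp - \btheta_\sfq)
    = \E_{\bX \sim \sfq} \big\| \nabla \bPsi(\bX)^\top (\btheta_\sfp - \btheta_\sfq) \big\|^2 + \gamma \|\btheta_\sfp - \btheta_\sfq\|^2.
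\end{equation}
If $\gamma = 0$ and the model contains both scores, then, under the usual conditions for integration by parts, $\eps^2/2$ is the Fisher divergence between $\sfq$ and $\sfp$.

The statistic of \citet{markovich24} compares exponential weighting with a fixed share forecaster \citep{herbster98}. Their main result has two parts, both proved under a sub-exponential tail assumption. Put $\ttL = \log(\tau^*/\delta)$. Their Theorem 3.3 bounds the statistic before the change by a quantity of order at least
\begin{equation}
    \label{eq:old}
    \big( \|\oA_\sfp\| / \gamma \big)^2 \, (d + \ttL)^2 \, \ttL.
\end{equation}
Their Theorem 3.4 gives a lower bound after the change. It grows by about $\eps^2$ per round as long as the exponentially weighted forecast stays near $\btheta_\sfp$. The delay certified by these theorems is thus no better than \eqref{eq:old} divided by $\eps^2$. We ask how small the delay can be in the same model, and we answer this up to a factor depending only on the sub-exponential constant.

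The idea behind our procedure is the following. The regret bounds used in \citep{markovich24, puchkin22} are at least linear in $d$, since they pay for learning the post-change parameter. Detection requires less. The gradient $\nabla \ell_t(\btheta_\sfp)$ has zero mean before the change and a nonzero mean afterwards, and a direction that is only weakly correlated with this mean is enough to bet on it profitably. The difficulty is that $\eps$ is measured in the geometry of $\oA_\sfq$, and we may have to stop long before this matrix can be estimated. We therefore run two kinds of experts. \emph{Gradient experts} use the geometry learned before the change, and they are fast when $\oA_\sfq$ is comparable with $\oA_\sfp$. When the two matrices are not comparable, \emph{curvature experts} notice this within $\cO(d + \ttL)$ rounds, however small $\eps$ is. Our lower bound shows that no procedure does better than this combination in the worst case.

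Several tools are borrowed. Betting on differences of paired observations is due to \citet{shekhar24}, and \citet{chatterjee25} build a martingale two-sample test from running averages of past differences. That a weakly trained classifier can give an optimal test was shown by \citet{gerber23}. The square root of the dimension is familiar from tests of a mean vector \citep{ingster03, blanchard21}. Restarting experts on dyadic intervals is standard in online learning \citep{daniely15}.

\medskip
\noindent\textbf{Contribution.}\quad We keep the losses \eqref{eq:loss} and the tail assumption of \citet{markovich24}, change the test statistic, and prove the following. Put $\ttD = (\sqrt{d\ttL} + \ttL)/(\eps \wedge 1)^2$.
\begin{itemize}
    \item The pre-change bound \eqref{eq:old} is replaced by $\log(1/\delta)$. This holds over an infinite horizon and for every $\sfp$ (Theorem~\ref{th:pre}).
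    \item We give an explicit post-change bound (Theorem~\ref{th:post}). It yields the delay $\cO(d + \ttD)$ with no dependence on $\gamma$ or on any condition number, and $\gamma = 0$ is allowed. It also yields the delay $\cO(\kappa \ttD)$, where $\kappa$ is the condition number of $\oA_\sfq$ relative to $\oA_\sfp$ (Corollary~\ref{co:delay}).
    \item Every procedure has a worst-case delay of order at least $\min\{\kappa \ttD, d + \ttD\}$, even if it knows $\sfp$ (Theorem~\ref{th:lower}). The bounds match in $d$, $\eps$, $\kappa$, $\tau^*$ and $\delta$, including the logarithmic factors.
\end{itemize}

\noindent\textbf{Paper structure.}\quad Section~\ref{sec:learning} studies the prediction game played by a single expert. Section~\ref{sec:application} contains the detection algorithm and its guarantees, and Section~\ref{sec:lower} contains the lower bound. All proofs are in the appendices. The paper is theoretical, and we have not optimized the numerical constants.

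\medskip
\noindent\textbf{Notation.}\quad Vectors are set in bold. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\bu\|_A^2 = \bu^\top A \bu$, $a \wedge b = \min\{a, b\}$ and $a \vee b = \max\{a, b\}$. The Orlicz norm is $\|\xi\|_{\psi_1} = \inf\{s > 0 : \E e^{|\xi|/s} \le 2\}$. It satisfies $\E|\xi| \le \|\xi\|_{\psi_1}$ and $\E \xi^2 \le 2 \|\xi\|_{\psi_1}^2$. The projection of $y \in \R$ onto $[-1/2, 1/2]$ is denoted by $[y]$. For $k \in \N$ and $x \ge 0$ we set
\[
    \Gamma_k(x) = x \wedge (x^2 / k).
\]
This function is increasing, and $\Gamma_k(ax) \ge a^2 \Gamma_k(x)$ for $a \in [0, 1]$.

\section{Online Learning with Logarithmic Loss}
\label{sec:learning}

Consider a game of $n$ rounds. On round $t$ the learner chooses $\bv_t \in \R^k$, then observes an outcome $\bY_t \in \R^k$ and pays $f_t(\bv_t)$, where
\[
    f_t(\bv) = -\log\big(1 + [\bv^\top \bY_t]\big).
\]
The cumulative loss is $\widehat F_t = f_1(\bv_1) + \dots + f_t(\bv_t)$. The constant prediction $\bzero$ pays nothing, so $-\widehat F_t$ is the advantage of the learner over it. For symmetric outcomes, a large advantage is unlikely.

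\begin{Lem}
    \label{lem:null}
    Let $\bY_1, \dots, \bY_n$ be independent, and let each $\bY_t$ have the same distribution as $-\bY_t$. Then, for every strategy and every $x > 0$, we have $\p\big(\max_{t \le n} (-\widehat F_t) \ge x\big) \le e^{-x}$.
\end{Lem}

Our strategy has one parameter $\lambda > 0$:
\begin{equation}
    \label{eq:forecaster}
    \bv_t = \frac1\lambda \sum_{j = 1}^{t - 1} \widetilde\bY_j,
    \qquad \text{where} \quad
    \widetilde\bY_j = \bY_j \, \1\big(\|\bY_j\|^2 \le \lambda\big).
\end{equation}
This is the exponentially weighted average for the linear losses $-\bv^\top \widetilde\bY_j$, with unit learning rate and prior $\cN(\bzero, \lambda^{-1} I_k)$. We take the prior so narrow that the forecaster moves very little. We then bound its loss directly, without comparing it with the best constant prediction.

\begin{Th}
    \label{th:gain}
    Let $n \ge 2$, and let $\bY_1, \dots, \bY_n \in \R^k$ be i.i.d. Suppose that, for some $\sigma, \nu > 0$,
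    \begin{equation}
        \label{eq:signal}
        \sup_{\|\bu\| = 1} \big\|\bu^\top \bY_1\big\|_{\psi_1} \le \sigma
        \qquad \text{and} \qquad
        \|\E \bY_1\|^2 \ge \nu \sigma^2.
    \end{equation}
    Put $\lambda_0 = 1000 \, \sigma^2 \big(n \vee (k/\nu)\big)$ and take any $\lambda \in [\lambda_0, 2\lambda_0]$. Then the forecaster \eqref{eq:forecaster} satisfies
    \[
        \p\left( -\widehat F_n \ge \frac{\Gamma_k(n\nu)}{16000} \right) \ge 1 - 4 \exp\left\{ -\frac{\Gamma_k(n\nu)}{2 \cdot 10^5} \right\}.
    \]
\end{Th}

Thus the advantage reaches a level $x$ once $n\nu$ is of order $\sqrt{kx} + x$. Both statements are proved in Appendix~\ref{sec:learning_proofs}.

\section{Application to Change Point Detection}
\label{sec:application}

We return to the losses \eqref{eq:loss}, with any $\gamma \ge 0$. A \emph{window} is a pair $(s, n)$ such that $n \in \{2, 4, 8, \dots\}$ and $s \ge 4n$ is a multiple of $n$. It is active on the rounds $s + 1, \dots, s + n$. Its \emph{training sample} consists of the $\bX_j$ with $j \le s - 3n$ or $s - n < j \le s$. From this sample we compute
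\begin{equation}
    \label{eq:training}
    \begin{gathered}
        H = \frac1{s - 3n} \sum_{j = 1}^{s - 3n} A_j,
        \qquad
        H' = \frac1n \sum_{j = s - n + 1}^{s} A_j,
        \qquad
        \widehat\btheta = \Bigg( \sum_{j = 1}^{s - 3n} A_j \Bigg)^{-1} \sum_{j = 1}^{s - 3n} \bb_j,
        \\
        \widehat\bu \in \argmax \Big\{ \big| \bu^\top (H' - H) \bu \big| : \bu^\top (H + H') \bu = 1 \Big\}.
    \end{gathered}
\end{equation}
Here $\widehat\btheta$ is the exponentially weighted forecast of \citet{markovich24} in the limit of a flat prior. The vector $\widehat\bu$ solves a generalized eigenvalue problem, and ties are broken by a fixed measurable rule. On an active round $t$, the window pairs $\bX_t$ with $\bX_{t - 3n}$ and forms a gradient outcome and a curvature outcome:
\begin{equation}
    \label{eq:outcomes}
    \bY_t^{\mathrm{grad}} = H^{-1/2} \Big( \nabla \ell_{t - 3n}(\widehat\btheta) - \nabla \ell_t(\widehat\btheta) \Big) \in \R^d,
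    \qquad
    Y_t^{\mathrm{curv}} = \widehat\bu^\top (A_t - A_{t - 3n}) \widehat\bu \in \R.
\end{equation}
If $H$ is singular, we skip \eqref{eq:training} and set both outcomes to zero. An \emph{expert} is specified by a window $(s, n)$, one of the two kinds of outcomes, and a value $\lambda \in \{2, 4, 8, \dots\}$ with $\lambda \le s^3$. It plays the game of Section~\ref{sec:learning} on the $n$ outcomes of that kind, using the strategy \eqref{eq:forecaster}.

\medskip
\begin{tcolorbox}[breakable, enhanced]
    \begin{Alg}[Gradient and curvature tracking]
    \label{alg:main}
    \hfill
    \begin{itemize}
        \item \textbf{Input:} a threshold $\z > 0$.
        \item \textbf{Initialization:} $\widehat S_0 = 0$.
        \item \textbf{For} $t = 1, 2, \dots$:
        \begin{enumerate}
            \item For each window $(s, n)$ with $s = t - 1$, compute \eqref{eq:training} and start its experts.
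            \item Observe $\bX_t$ and pass the outcomes \eqref{eq:outcomes} to the experts of all active windows.
            \item Let $\widehat F_t^{\,e}$ be the loss accumulated so far by an active expert $e$, and let $(s_e, n_e)$ be its window. With the convention $\max \varnothing = -\infty$, set
            \[
                \widehat S_t = \widehat S_{t - 1} \vee \max_{e \text{ active}} \Big( -\widehat F_t^{\,e} - 4 \log s_e \Big).
            \]
            \item If $\widehat S_t > \z$, stop and output $\widehat\tau = t$.
        \end{enumerate}
    \end{itemize}
    \end{Alg}
\end{tcolorbox}
\medskip

In the analysis we regard $\widehat S_t$ as defined for all $t$, including rounds after $\widehat\tau$. The running time is easy to count. If the partial sums of $A_j$ and $\bb_j$ are stored, starting a window costs $\cO(d^3)$ operations, and at most $T$ windows start during $T$ rounds. On round $t$ at most $\log_2 t$ windows are active, and each costs $\cO(d^2 + d \log t)$ operations. Hence $T$ rounds take $\cO\big(T (d^3 + d \log^2 T)\big)$ operations, against $\cO(d^3 T^2)$ for the algorithm of \citet{markovich24}.

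The only distributional condition we use is Assumption 3.2 of that paper, restated in our notation.

\begin{As}
    \label{as:subexp}
    The matrices $\oA_\sfp$ and $\oA_\sfq$ are positive definite. There is $B \ge 1$ such that, for all $t$ and $\bu \in \R^d$,
    \[
        \big\| \bu^\top A_t \bu \big\|_{\psi_1} \le B \|\bu\|_{\E A_t}^2
        \qquad \text{and} \qquad
        \big\| \bu^\top \bb_t \big\|_{\psi_1} \le B \|\bu\|_{\E A_t}.
    \]
\end{As}

The pre-change bound does not need it.

\begin{Th}
    \label{th:pre}
    Let $\sfp$, $\bPsi$, $\gamma \ge 0$ and $\tau^* \in \N \cup \{\infty\}$ be arbitrary, and let $\delta \in (0, 1)$. With probability at least $1 - \delta$,
    \[
        \widehat S_t \le \log(1/\delta) \qquad \text{for all } t \le \tau^*.
    \]
\end{Th}

Unlike \eqref{eq:old}, this bound contains no unknown quantity, so it can be used as the threshold. To describe the post-change regime, we introduce the relative condition number
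\[
    \kappa = \kappa_+ \kappa_-,
    \qquad
    \kappa_+ = \min\big\{ x \ge 1 : \oA_\sfq \preceq x \oA_\sfp \big\},
    \qquad
    \kappa_- = \min\big\{ x \ge 1 : \oA_\sfp \preceq x \oA_\sfq \big\}.
\]
For $\gamma > 0$ it is at most $\|\oA_\sfp\| \|\oA_\sfq\| / \gamma^2$. It equals $1$ whenever $\oA_\sfp = \oA_\sfq$, however ill-conditioned this matrix is. With $\eps > 0$ as in \eqref{eq:eps}, we put
\begin{equation}
    \label{eq:LD}
    \beps = \eps \wedge 1,
    \qquad
    \ttL = \log\frac{\tau^*}{\delta},
    \qquad
    \ttD = \frac{\sqrt{d \ttL} + \ttL}{\beps^2}.
\end{equation}

\begin{Th}
    \label{th:post}
    Let Assumption~\ref{as:subexp} hold, and let $\tau^* < \infty$, $\eps > 0$ and $\delta \in (0, 1/3)$. There are $c, C > 0$, depending only on $B$, with the following properties.
    \begin{enumerate}
        \item[(a)] If $\tau^* \ge C (d/\beps + \ttL/\beps^2)$, then, with probability at least $1 - \delta$,
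        \[
            \widehat S_{\tau^* + h} \ge c \, \Gamma_d\big(h \beps^2\big) - 13 \ttL
            \qquad \text{for all integers $h$ with } C(d + \ttL) \le h \le \tau^*.
        \]
        \item[(b)] If $\tau^* \ge C \kappa (d/\beps + \ttL/\beps^2)$, then, with probability at least $1 - \delta$,
        \[
            \widehat S_{\tau^* + h} \ge c \, \Gamma_d\big(h \beps^2 / \kappa\big) - 13 \ttL
            \qquad \text{for all integers $h$ with } 1 \le h \le \tau^*.
        \]
    \end{enumerate}
\end{Th}

The right-hand sides are deterministic, so the two theorems give a bound on the delay directly.

\begin{Cor}
    \label{co:delay}
    In the setting of Theorem~\ref{th:post}, run Algorithm~\ref{alg:main} with $\z = \log(1/\delta)$. There is $C' > 0$, depending only on $B$, such that
    \begin{enumerate}
        \item[(a)] if $\tau^* \ge C' (d/\beps + \ttD)$, then $\p\big( 0 < \widehat\tau - \tau^* \le C' (d + \ttD) \big) \ge 1 - 2\delta$;
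        \item[(b)] if $\tau^* \ge C' \kappa (d/\beps + \ttD)$, then $\p\big( 0 < \widehat\tau - \tau^* \le C' \kappa \ttD \big) \ge 1 - 2\delta$.
    \end{enumerate}
    In particular, if $\tau^* \ge 2C' (d^{3/2} + d/\beps + \ttD)$, then, with probability at least $1 - 2\delta$,
    \begin{equation}
        \label{eq:rate}
        0 < \widehat\tau - \tau^* \le C' \min\{\kappa \ttD, \, d + \ttD\}.
    \end{equation}
\end{Cor}

Part (a) alone gives the delay $\cO\big((d + \ttL)/\beps^2\big)$. Compared with \eqref{eq:old}, this removes the factor $(\|\oA_\sfp\|/\gamma)^2 (d + \ttL) \ttL$. If $\kappa$ is bounded or $\eps^2 \le \sqrt{\ttL/d}$, the remaining $d$ is further reduced to $\sqrt{d\ttL}$. The algorithm is not told $B$, $\kappa$, $\eps$ or a time horizon. The proofs are given in Appendix~\ref{sec:application_proofs}.

\section{Minimax Lower Bound}
\label{sec:lower}

Every term in \eqref{eq:rate} is necessary, already for one cubic feature map. Take
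\begin{equation}
    \label{eq:features}
    \cX = \R^d \times \R,
    \qquad
    \bPsi(\bx, \zeta) = \zeta^2 \bx / 2.
\end{equation}

\begin{Th}
    \label{th:lower}
    Consider the features \eqref{eq:features} with any $d \in \N$ and $\gamma \in [0, 1]$. Fix $\kappa_0 \ge 2$, $\eps_0 \in (0, 1/4]$, $\delta \in (0, 1/100]$ and an integer $T \ge (d/\eps_0^2)^{3/2}$. Put $\ttL_0 = \log(T/\delta)$ and $\ttD_0 = (\sqrt{d \ttL_0} + \ttL_0)/\eps_0^2$. Then there is a density $\sfp$ with the following property.

    Let $\widehat\tau$ be any stopping time, possibly randomized, that is finite with probability at most $\delta$ when all observations follow $\sfp$. Then there are $\tau^* \in [T, 2T)$ and a density $\sfq$ such that Assumption~\ref{as:subexp} holds with an absolute constant $B$, $\eps = \eps_0$, $\kappa \le \kappa_0$, and
    \[
        \p\left( \widehat\tau - \tau^* > \frac1{800} \min\{\kappa_0 \ttD_0, \, d + \ttD_0\} \right) \ge \frac12.
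    \]
\end{Th}

The proof is in Appendix~\ref{sec:lower_proof}. We shift a Gaussian vector in a random direction and shrink its variance in that same direction. The shrinkage makes a small shift count as a large change of the fitted score, but is itself hard to see with much fewer than $d$ observations. The calculation follows the second moment method for spiked covariance models \citep{perry18}. The factor $\log T$ comes from a pigeonhole argument over disjoint time intervals, as in \citet{lai98}.

Corollary~\ref{co:delay} and Theorem~\ref{th:lower} both apply once $T$ exceeds a large multiple of $(d/\eps_0^2)^{3/2} + \ttL_0/\eps_0^2$. In this range they determine the minimax delay, which has three regimes. If $d \le \ttD$, it is of order $\ttD$ for every $\kappa$. If $d > \ttD$ and $\kappa \le d/\ttD$, it is of order $\kappa \ttD$. If $d > \ttD$ and $\kappa$ is larger, it is of order $d$. We do not claim that the dependence on $B$ or the required length of the pre-change period is optimal.

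\appendix

\section{Proofs of the Results from Section \ref{sec:learning}}
\label{sec:learning_proofs}

We use the inequality of \citet{ville39}: a nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

\subsection{Proof of Lemma \ref{lem:null}}

The map $y \mapsto [y]$ is odd and bounded, and $\bv_t$ is chosen before $\bY_t$ is seen. So $[\bv_t^\top \bY_t]$ has zero conditional mean given the past. Hence $e^{-\widehat F_t} = \prod_{j \le t} (1 + [\bv_j^\top \bY_j])$ is a positive martingale started at $1$, and Ville's inequality applies.
\myendproof

\subsection{Proof of Theorem \ref{th:gain}}

Let $\bmu = \E \bY_1$ and $m = \|\bmu\|$, so that $\nu \sigma^2 \le m^2 \le \sigma^2$. Put
\[
    \bU_t = \sum_{j = 1}^t \widetilde\bY_j,
    \qquad
    G = \frac{n^2 m^2}{\lambda},
    \qquad
    z = \frac{G}{100},
    \qquad
    r^2 = \frac{\lambda n m^2}{1000 \sigma^2}.
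\]
The inequality $\lambda \le 2\lambda_0$ gives $G \ge \Gamma_k(n\nu)/2000$. The inequality $\lambda \ge \lambda_0$ gives
\begin{equation}
    \label{eq:relations}
    nm \le r,
    \qquad
    n k \sigma^2 \le r^2,
    \qquad
    \lambda z \le r^2,
    \qquad
    z \le n,
    \qquad
    2\sigma\sqrt{nz} \le \frac{nm}{100}.
\end{equation}
We show that $\widehat F_n \le -G/8$ outside four events, each of probability at most $e^{-z}$.

\medskip
\noindent\textbf{Step 1: correlation with the mean.}\quad
Truncation does not increase the Orlicz norms in \eqref{eq:signal}. By the Cauchy--Schwarz and Markov inequalities,
\[
    \big\| \E \widetilde\bY_1 - \bmu \big\|^2
    \le 2\sigma^2 \, \p\big(\|\bY_1\|^2 > \lambda\big)
    \le \frac{4 k \sigma^4}{\lambda}
    \le \frac{m^2}{100}.
\]
Apply Lemma~\ref{lem:bernstein} to the variables $-\bmu^\top \widetilde\bY_j$ and use \eqref{eq:relations}. With probability at least $1 - e^{-z}$,
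\begin{equation}
    \label{eq:correlation}
    \bmu^\top \bU_t \ge 0.9 \, t m^2 - 0.01 \, n m^2
    \qquad \text{for all } 0 \le t \le n.
\end{equation}

\medskip
\noindent\textbf{Step 2: size of the forecasts.}\quad
We have $\|\widetilde\bY_j\|^2/\lambda \in [0, 1]$, and $e^y \le 1 + 2y$ on this interval. Therefore $\E \exp\{\|\widetilde\bY_j\|^2/\lambda\} \le \exp\{4k\sigma^2/\lambda\}$. By Markov's inequality, with probability at least $1 - e^{-z}$,
\begin{equation}
    \label{eq:diagonal}
    \sum_{j = 1}^n \|\widetilde\bY_j\|^2 \le 4 n k \sigma^2 + \lambda z \le 5r^2.
\end{equation}
Next, let $\xi_j = \bU_{j - 1}^\top \widetilde\bY_j \, \1(\|\bU_{j - 1}\| \le 4r)$. Given the past, $\xi_j$ has Orlicz norm at most $4r\sigma$ and mean at most $4.4 \, r m$. By Lemma~\ref{lem:bernstein} and \eqref{eq:relations}, with probability at least $1 - e^{-z}$,
\begin{equation}
    \label{eq:cross}
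    \sum_{j = 1}^t \xi_j \le 4.4 \, r n m + 0.04 \, r n m \le 5r^2
    \qquad \text{for all } t \le n.
\end{equation}
Suppose that \eqref{eq:diagonal} and \eqref{eq:cross} hold. If $\|\bU_j\| \le 4r$ for all $j < t$, then
\[
    \|\bU_t\|^2 = \sum_{j = 1}^t \|\widetilde\bY_j\|^2 + 2 \sum_{j = 1}^t \xi_j \le 15 r^2.
\]
By induction, $\|\bU_t\| \le 4r$ for all $t \le n$.

\medskip
\noindent\textbf{Step 3: the cumulative loss.}\quad
For all $y \in \R$ we have $(1 + [y])^{-1} \le 1 - y + 2y^2$. For $|y| \le 1/2$ this follows from the identity $(1 + y)^{-1} = 1 - y + y^2/(1 + y)$. Outside this interval the left-hand side is constant on each side, and the right-hand side increases with $|y|$. Consequently, for any fixed $\bv$,
\[
    \E e^{f_t(\bv)} \le \exp\big\{ -\bmu^\top \bv + 4\sigma^2 \|\bv\|^2 \big\}.
\]
By Ville's inequality, with probability at least $1 - e^{-z}$,
\[
    \widehat F_n \le -\sum_{t = 1}^n \bmu^\top \bv_t + 4\sigma^2 \sum_{t = 1}^n \|\bv_t\|^2 + z.
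\]
Recall that $\bv_t = \bU_{t - 1}/\lambda$. Since $n \ge 2$, the bound \eqref{eq:correlation} and Step 2 give
\[
    \sum_{t = 1}^n \bmu^\top \bv_t \ge \frac{m^2}{\lambda} \big( 0.45 \, n(n - 1) - 0.01 \, n^2 \big) \ge 0.215 \, G,
    \qquad
    4\sigma^2 \sum_{t = 1}^n \|\bv_t\|^2 \le \frac{64 \sigma^2 n r^2}{\lambda^2} = 0.064 \, G.
\]
Hence $\widehat F_n \le -0.141 \, G \le -G/8$.
\myendproof

\section{Proofs of the Results from Section \ref{sec:application}}
\label{sec:application_proofs}

\subsection{Proof ideas and preliminaries}

For any window, the $n$ pairs $(\bX_{t - 3n}, \bX_t)$ are independent of each other and of the training sample. We can therefore condition on the training sample and apply the results of Section~\ref{sec:learning}. Before the change we use Lemma~\ref{lem:null}. After the change we select one window of each length and check \eqref{eq:signal} for it.

For $n \in \{2, 4, \dots\}$ with $n \le \tau^*/4$, put $s_n = n \lceil \tau^*/n \rceil + n$. Then $(s_n, n)$ is a window, and
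\begin{equation}
    \label{eq:window}
    \tau^* + n \le s_n < \tau^* + 2n.
\end{equation}
For this window, $H$ and $\widehat\btheta$ are computed from $s_n - 3n \ge \tau^*/2$ pre-change observations, and $H'$ is computed from $n$ post-change ones. On every active round, $\bX_{t - 3n} \sim \sfp$ and $\bX_t \sim \sfq$. So the outcomes are i.i.d.\ given the training sample. In the next two lemmata, Assumption~\ref{as:subexp} is in force, the probability refers to the training sample, and \eqref{eq:signal} is understood conditionally on it.

\begin{Lem}
    \label{lem:gradient}
    Let $\tau^* \ge C\kappa(d/\beps + \ttL/\beps^2)$, where $C$ is large enough in terms of $B$. With probability at least $1 - 5e^{-\ttL}$, the gradient outcomes of the window $(s_n, n)$ satisfy \eqref{eq:signal} with
    \[
        \sigma = 12 B^2 \sqrt{\kappa_+} \, (1 \vee \eps) \le 24 B^3 \kappa
        \qquad \text{and} \qquad
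        \nu = \frac{\beps^2}{864 B^4 \kappa}.
    \]
\end{Lem}

\begin{Lem}
    \label{lem:curvature}
    Let $\kappa > 9$ and $n \ge 1600 B^2 (3d + \ttL)$. With probability at least $1 - 4e^{-\ttL}$, the curvature outcomes of the window $(s_n, n)$ satisfy \eqref{eq:signal} with $\sigma = 2B$ and $\nu = 1/(64B^2)$.
\end{Lem}

We prove them in Sections~\ref{sec:gradient_proof} and~\ref{sec:curvature_proof}.

\subsection{Proof of Theorem \ref{th:pre}}

Since $\widehat S_t$ is a function of $\bX_1, \dots, \bX_t$, we may take $\tau^* = \infty$. Fix an expert with window $(s, n)$ and condition on its training sample. Exchanging $\bX_t$ and $\bX_{t - 3n}$ preserves their joint distribution and changes the sign of both outcomes in \eqref{eq:outcomes}. By Lemma~\ref{lem:null}, the advantage of this expert ever reaches $4 \log s + \log(1/\delta)$ with probability at most $\delta s^{-4}$.

For a given $s \ge 8$ there are at most $\log_2 s$ values of $n$, at most $3 \log_2 s$ values of $\lambda$, and two kinds of outcomes. This makes at most $6 \log_2^2 s \le 12 s$ experts. As $\sum_{s \ge 8} 12 s^{-3} < 1$, the union bound completes the proof.
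\myendproof

\subsection{Proof of Theorem \ref{th:post}}

We have $\ttL \ge 1$, and we may assume $C \ge 64$. Then $\tau^* \ge 64$, and therefore
\begin{equation}
    \label{eq:union}
    9 e^{-\ttL} \log_2 \tau^* \le \delta
    \qquad \text{and} \qquad
    4 \log s_n \le 4 \log(2\tau^*) \le 8\ttL.
\end{equation}

\medskip
\noindent\textbf{Step 1: proof of (b).}\quad
Take $\sigma$ and $\nu \le 1$ from Lemma~\ref{lem:gradient}. Call a number $n = 2^i \le \tau^*/4$, $i \in \mathbb Z$, \emph{useful} if $\Gamma_d(n\nu) \ge 2 \cdot 10^5 \, \ttL$. A useful $n$ satisfies $n \ge 2$ and $n\nu \ge \sqrt d$. The corresponding $\lambda_0$ of Theorem~\ref{th:gain} then obeys
\[
    4 \le 2\lambda_0 \le 2000 \, (24 B^3 \kappa)^2 \, n \sqrt d \le (\tau^*)^3 \le s_n^3,
\]
because $\tau^* \ge C \kappa d$ and $C$ is large. So the window $(s_n, n)$ has a gradient expert with $\lambda \in [\lambda_0, 2\lambda_0]$. By Lemma~\ref{lem:gradient} and Theorem~\ref{th:gain}, its final advantage is at least $\Gamma_d(n\nu)/16000$ with probability at least $1 - 9e^{-\ttL}$. By \eqref{eq:union}, this holds for all useful $n$ at once with probability at least $1 - \delta$.

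Work on this event. Given $h \le \tau^*$, let $n$ be the integer power of $2$ in $(h/8, h/4]$. We claim that
\[
    \widehat S_{\tau^* + h} \ge \frac{\Gamma_d(n\nu)}{16000} - 13\ttL.
\]
If $n$ is useful, then $s_n + n \le \tau^* + h$ by \eqref{eq:window}, and the claim follows from \eqref{eq:union} and the monotonicity of $\widehat S_t$. If $n$ is not useful, the right-hand side is negative, whereas $\widehat S_t \ge 0$. It remains to note that $\Gamma_d(n\nu) \ge (8 \cdot 864 B^4)^{-2} \, \Gamma_d(h\beps^2/\kappa)$.

\medskip
\noindent\textbf{Step 2: proof of (a).}\quad
If $\kappa \le 9$, part (a) follows from part (b) after multiplying $C$ by $9$ and dividing $c$ by $81$. Suppose that $\kappa > 9$, and take $\sigma$ and $\nu$ from Lemma~\ref{lem:curvature}. Consider the powers of two $n \in [C(d + \ttL)/8, \, \tau^*/4]$. For large $C$, each of them satisfies the condition of that lemma, as well as
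\[
    \Gamma_1(n\nu) = n\nu \ge 2 \cdot 10^5 \, \ttL
    \qquad \text{and} \qquad
    2\lambda_0 = 8000 B^2 n \le s_n^3.
\]
Apply Lemma~\ref{lem:curvature}, Theorem~\ref{th:gain} with $k = 1$, and \eqref{eq:union}. With probability at least $1 - \delta$, each of these windows $(s_n, n)$ has a curvature expert with final advantage at least $n\nu/16000$. For $C(d + \ttL) \le h \le \tau^*$, choose $n \in (h/8, h/4]$ as before. Then
\[
    \widehat S_{\tau^* + h} \ge \frac{h\nu}{128000} - 8\ttL,
\]
and (a) follows because $h \ge \Gamma_d(h\beps^2)$.
\myendproof

\subsection{Proof of Corollary \ref{co:delay}}

By Theorem~\ref{th:pre}, $\widehat\tau > \tau^*$ with probability at least $1 - \delta$. Let $c, C$ be the constants of Theorem~\ref{th:post}, and put $C_1 = 1 \vee C \vee (15/c)$. Note that $\Gamma_d\big(C_1(\sqrt{d\ttL} + \ttL)\big) \ge C_1 \ttL$. Take $h = \lceil C_1 (d + \ttD) \rceil$ in case (a) and $h = \lceil C_1 \kappa \ttD \rceil$ in case (b). With $C' = 2C_1$, we have $h \le \tau^*$, and the corresponding part of Theorem~\ref{th:post} applies. It gives $\widehat S_{\tau^* + h} \ge 2\ttL > \z$ with probability at least $1 - \delta$. This proves (a) and (b).

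If $\kappa > 1 + d/\ttD$, then \eqref{eq:rate} follows from (a). Otherwise, since $\ttD \ge \sqrt d/\beps^2$,
\[
    \kappa \left( \frac d\beps + \ttD \right)
    \le \frac d\beps + \ttD + \frac{d^2}{\beps \ttD} + d
    \le 2 \left( d^{3/2} + \frac d\beps + \ttD \right),
\]
and \eqref{eq:rate} follows from (b).
\myendproof

\subsection{Proof of Lemma \ref{lem:gradient}}
\label{sec:gradient_proof}

\noindent\textbf{Step 1: normalization.}\quad
Let $M = \oA_\sfp^{\,-1/2}$, and replace each $(A_t, \bb_t)$ by $(M A_t M, M \bb_t)$. This does not affect Assumption~\ref{as:subexp}, $\eps$ or $\kappa_\pm$. It multiplies the gradient outcomes by $(MHM)^{-1/2} M H^{1/2}$, which is an orthogonal matrix determined by the training sample. So it does not affect \eqref{eq:signal} either. Below we use no property of $A_t$ other than $A_t \succeq 0$ and Assumption~\ref{as:subexp}. We may therefore assume that
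\[
    \oA_\sfp = I_d
    \qquad \text{and} \qquad
    \kappa_-^{-1} I_d \preceq Q \preceq \kappa_+ I_d,
    \quad \text{where } Q = \oA_\sfq.
\]
For every $x > 0$ we have $2|\bu^\top A_t \btheta| \le x \, \bu^\top A_t \bu + x^{-1} \btheta^\top A_t \btheta$. Taking Orlicz norms and optimizing over $x$, we obtain
\begin{equation}
    \label{eq:gradient_tail}
    \big\| \bu^\top \nabla \ell_t(\btheta) \big\|_{\psi_1} \le B \|\bu\|_{\E A_t} \big( 1 + \|\btheta\|_{\E A_t} \big).
\end{equation}
Assumption~\ref{as:subexp} also gives $\|(\E A_t)^{-1/2} \E \bb_t\| \le B$, that is, $\|\btheta_\sfp\| \le B$ and $\|\btheta_\sfq\|_Q \le B$. In particular $\eps \le 2B\sqrt{\kappa_+}$, which proves the bound $\sigma \le 24B^3\kappa$.

Define the deterministic vectors $\bv = (\btheta_\sfq - \btheta_\sfp)/\eps$ and $\bw = (I_d - Q)\bv$. Then $\|\bv\|_Q = 1$ and $\|\bv\|^2 \le \kappa_-$. Every eigenvalue $x$ of $Q$ satisfies $(1 - x)^2/x \le x \vee x^{-1} \le \kappa$, so $\|\bw\|^2 \le \kappa$.

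\medskip
\noindent\textbf{Step 2: accuracy of $\widehat\btheta$.}\quad
We need $\widehat\btheta$ to be precise only in the direction $\bw$. Put
\[
    N = s_n - 3n,
    \qquad
    \bg = \frac1N \sum_{j = 1}^N \nabla \ell_j(\btheta_\sfp),
    \qquad
    \eta = \sqrt{\frac{3d + \ttL}{N}}.
\]
Since $N \ge \tau^*/2$, we have $\eta^2 \le 6\beps/(C\kappa)$ and $\ttL/N \le 2\beps^2/(C\kappa)$. The vectors $\nabla \ell_j(\btheta_\sfp)$ are centered. By \eqref{eq:gradient_tail}, their projections on unit vectors have Orlicz norms at most $2B^2$. Lemmata~\ref{lem:bernstein} and~\ref{lem:net} show that, with probability at least $1 - 5e^{-\ttL}$,
\[
    \|H - I_d\| \le 4B\eta,
    \qquad
    \|\bg\| \le 8B^2\eta,
    \qquad
    |\bw^\top \bg| \le 4B^2 \sqrt{\kappa \ttL/N}.
\]
Work on this event. For large $C$ we have $\|H - I_d\| \le 1/2$, and hence $\|H^{-1} - I_d\| \le 8B\eta$. The error $\be = \widehat\btheta - \btheta_\sfp$ equals $-H^{-1}\bg = -\bg - (H^{-1} - I_d)\bg$. So, for large $C$,
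\begin{equation}
    \label{eq:pilot}
    \|\be\| \le 16B^2\eta \le \frac1{\sqrt\kappa},
    \qquad
    |\bw^\top \be| \le 4B^2\sqrt{\frac{\kappa\ttL}{N}} + 64 B^3 \sqrt\kappa \, \eta^2 \le \frac{\beps}2.
\end{equation}

\medskip
\noindent\textbf{Step 3: mean and tails of the outcomes.}\quad
Condition on the training sample, and let $\bZ = \nabla \ell_{t - 3n}(\widehat\btheta) - \nabla \ell_t(\widehat\btheta)$. Then
\[
    \E \bZ = (\widehat\btheta - \btheta_\sfp) - Q(\widehat\btheta - \btheta_\sfq) = \eps Q \bv + (I_d - Q)\be.
\]
By \eqref{eq:pilot}, $\bv^\top \E \bZ = \eps + \bw^\top \be \ge \eps/2$. Since $\|\bv\|^2 \le \kappa_-$ and $\|H\| \le 3/2$, we get
\[
    \big\| \E \bY_t^{\mathrm{grad}} \big\|^2 \ge \frac23 \cdot \frac{\eps^2}{4\kappa_-} = \nu\sigma^2.
\]
The bounds \eqref{eq:pilot} also give $\|\widehat\btheta\| \le B + 1$ and $\|\widehat\btheta\|_Q \le \|\btheta_\sfq\|_Q + \eps + \|\be\|_Q \le B + \eps + 1$. So \eqref{eq:gradient_tail} yields, for a unit vector $\bu$,
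\[
    \|\bu^\top \bZ\|_{\psi_1} \le B(B + 2) + B\sqrt{\kappa_+}\,(B + 2 + \eps) \le 8B^2 \sqrt{\kappa_+}\,(1 \vee \eps).
\]
As $\|H^{-1/2}\| \le \sqrt2$ and $8\sqrt2 < 12$, the first condition in \eqref{eq:signal} holds too.
\myendproof

\subsection{Proof of Lemma \ref{lem:curvature}}
\label{sec:curvature_proof}

Put $W = \oA_\sfp + \oA_\sfq$. Since $\kappa_+ \vee \kappa_- > 3$, there is $\bu_0 \ne \bzero$ for which one of the numbers $\bu_0^\top \oA_\sfp \bu_0$ and $\bu_0^\top \oA_\sfq \bu_0$ is more than three times the other. Hence $|\bu_0^\top (\oA_\sfq - \oA_\sfp) \bu_0| \ge \|\bu_0\|_W^2/2$.

Each of $H$ and $H'$ averages at least $n$ matrices. By Lemma~\ref{lem:net}, with probability at least $1 - 4e^{-\ttL}$,
\[
    0.9 \, \oA_\sfp \preceq H \preceq 1.1 \, \oA_\sfp
    \qquad \text{and} \qquad
    0.9 \, \oA_\sfq \preceq H' \preceq 1.1 \, \oA_\sfq.
\]
On this event $0.9 \, W \preceq H + H' \preceq 1.1 \, W$, and
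\[
    \big| \bu^\top (H' - H) \bu - \bu^\top (\oA_\sfq - \oA_\sfp) \bu \big| \le 0.1 \, \|\bu\|_W^2
    \qquad \text{for all } \bu.
\]
Testing with a multiple of $\bu_0$ shows that the maximum in \eqref{eq:training} is at least $0.4/1.1$. Also $\|\widehat\bu\|_W^2 \le 1/0.9$. Thus, given the training sample,
\[
    \big| \E Y_t^{\mathrm{curv}} \big| = \big| \widehat\bu^\top (\oA_\sfq - \oA_\sfp) \widehat\bu \big| \ge \frac4{11} - \frac19 \ge \frac14,
    \qquad
    \big\| Y_t^{\mathrm{curv}} \big\|_{\psi_1} \le B \|\widehat\bu\|_W^2 \le 2B.
\]
\myendproof

\section{Proof of Theorem \ref{th:lower}}
\label{sec:lower_proof}

Put $n = \lfloor \min\{\kappa_0 \ttD_0, d + \ttD_0\}/800 \rfloor$. It is enough to find an admissible pair $(\tau^*, \sfq)$ with $\p(\widehat\tau \le \tau^* + n) \le 1/2$. Set $\omega = 1$ if $d \le \ttD_0$, and $\omega = \kappa_0$ otherwise.

\medskip
\noindent\textbf{Step 1: construction.}\quad
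For the features \eqref{eq:features}, an observation $(\bx, \zeta)$ produces
\[
    A = \zeta^2 \bx \bx^\top + (\zeta^4/4 + \gamma) I_d
    \qquad \text{and} \qquad
    \bb = -\bx.
\]
Under all the distributions below, $\zeta$ is independent of $\bx$ and has one fixed smooth density supported on $[1, 2]$. Put $c_1 = \E \zeta^2 \in [1, 4]$ and $c_2 = \E \zeta^4/4 + \gamma \in [1/4, 5]$. For $a \le 1$ we have $c_1(1 + a^2) + c_2 \le 13$. Since $\eps_0^2 < 1/13$, by continuity there is $a \in (0, 1]$ with
\[
    \frac{a^2}{c_1(1 + a^2) + c_2} = \eps_0^2,
    \qquad \text{and then} \qquad
    a^2 \le 13\eps_0^2.
\]
Let $\bx \sim \cN(\bzero, \omega I_d)$ under $\sfp$. For a unit vector $\bu$, let $\bx \sim \cN\big(a\bu, \, \omega I_d - (\omega - 1)\bu\bu^\top\big)$ under $\sfq_\bu$. Then $\btheta_\sfp = \bzero$ and
\[
    \oA_\sfp = (c_1\omega + c_2) I_d,
    \qquad
    \oA_{\sfq_\bu} = (c_1\omega + c_2)(I_d - \bu\bu^\top) + \big(c_1(1 + a^2) + c_2\big)\bu\bu^\top.
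\]
Under $\sfq_\bu$ we have $\E \bb = -a\bu$, so $\eps^2 = a^2 \bu^\top \oA_{\sfq_\bu}^{\,-1} \bu = \eps_0^2$. The two matrices differ only along $\bu$, by a factor in $[1/\omega, 2]$. Hence $\kappa \le \omega \vee 2 \le \kappa_0$.

Under each of these distributions, and for every $\bv \in \R^d$,
\[
    \bv^\top A \bv \le 4(\bv^\top \bx)^2 + 5\|\bv\|^2
    \qquad \text{and} \qquad
    \E \, \bv^\top A \bv \ge \E (\bv^\top \bx)^2 + \|\bv\|^2/4.
\]
For a Gaussian variable $\xi$ with any mean, both $\|\xi^2\|_{\psi_1}$ and $\|\xi\|_{\psi_1}^2$ are at most an absolute constant times $\E\xi^2$. Taking $\xi = \bv^\top \bx$, we see that Assumption~\ref{as:subexp} holds with an absolute constant $B$.

The event $\{\widehat\tau \le \tau^*\}$ depends on pre-change observations only, so its probability is at most $\delta$. This settles the case $n = 0$. From now on $n \ge 1$.

\medskip
\noindent\textbf{Step 2: second moment of the likelihood ratio.}\quad
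Let $\Lambda$ be the likelihood ratio of $\sfq_\bu^{\otimes n}$ to $\sfp^{\otimes n}$, averaged over $\bu$ uniform on the unit sphere. We claim that
\begin{equation}
    \label{eq:second_moment}
    \E_\sfp \Lambda^2 \le 2e^{\ttL_0/12}.
\end{equation}
Divide $\bx$ by $\sqrt\omega$. Its two distributions become $\cN(\bzero, I_d)$ and $\cN(m\bu, I_d - \beta\bu\bu^\top)$, where $m = a/\sqrt\omega$ and $\beta = 1 - 1/\omega$. Let $\varphi_{m, \beta}$ be the density of $\cN(m, 1 - \beta)$. Completing the square gives, for $\beta_1, \beta_2 \in [0, 1)$,
\[
    \int_\R \frac{\varphi_{m_1, \beta_1} \, \varphi_{m_2, \beta_2}}{\varphi_{0, 0}}
    = \frac1{\sqrt{1 - \beta_1\beta_2}} \exp\left\{ \frac{2m_1m_2 - \beta_2m_1^2 - \beta_1m_2^2}{2(1 - \beta_1\beta_2)} \right\}.
\]
Take unit vectors $\bu, \bu'$ and put $\rho = \bu^\top \bu'$. The ratio $\sfq_{\bu'}/\sfp$ equals $\varphi_{m, \beta}/\varphi_{0, 0}$ evaluated at $\bx^\top \bu'$. Under $\sfq_\bu$, this projection has density $\varphi_{m\rho, \beta\rho^2}$. Therefore, for $|\rho| < 1$,
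\[
    \E_\sfp \frac{\sfq_\bu \sfq_{\bu'}}{\sfp^2}
    = \frac1{\sqrt{1 - \beta^2\rho^2}} \exp\left\{ \frac{m^2\rho}{1 + \beta\rho} \right\}
    \le \frac{e^{m^2\rho}}{\sqrt{1 - \beta^2\rho^2}},
\]
and the same holds for $|\rho| = 1$ because $\beta < 1$. With $\bu, \bu'$ independent and uniform, we obtain
\begin{equation}
    \label{eq:overlap}
    \E_\sfp \Lambda^2 \le \E \Big[ (1 - \beta^2\rho^2)^{-n/2} e^{nm^2\rho} \Big].
\end{equation}
In dimension $k$, the overlap $\rho$ is symmetric and
\[
    \E\rho^{2j} = \frac{(2j - 1)!!}{k(k + 2)\cdots(k + 2j - 2)} \le \frac{(2j - 1)!!}{k^j}.
\]
Hence $\E e^{x\rho} \le e^{x^2/(2k)}$ for all $x \in \R$.

Suppose first that $d \le \ttD_0$. Then $\beta = 0$ and $n \le \ttD_0/400$, so
\[
    nm^2 \le \frac{13}{400}\big(\sqrt{d\ttL_0} + \ttL_0\big) \le \frac{\sqrt{d\ttL_0} \vee \ttL_0}{12}.
\]
By \eqref{eq:overlap}, $\log \E_\sfp \Lambda^2 \le (nm^2) \wedge \big(n^2m^4/(2d)\big) \le \ttL_0/12$.

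Suppose now that $d > \ttD_0$. Then $\ttL_0 < d$ and $1 \le n \le d/400$. The bound $n \le \kappa_0\ttD_0/800$ gives $nm^2 \le \sqrt{d\ttL_0}/12$. In dimension $k \ge 2$ the overlap has density $(1 - \rho^2)^{(k - 3)/2}/Z_k$ on $(-1, 1)$. The normalizing constants $Z_k$ decrease with $k$ and satisfy $Z_{k - 2}/Z_k = 1 + 1/(k - 3)$ for $k \ge 4$. Thus
\[
    \frac{Z_{d - n}}{Z_d} \le \frac{Z_{d - 2n}}{Z_d} \le \left(1 + \frac2d\right)^n \le 2.
\]
Replace $\beta$ by $1$ in \eqref{eq:overlap}. The factor $(1 - \rho^2)^{-n/2}$ then turns the overlap density in dimension $d$ into a multiple of the one in dimension $d - n$. Consequently,
\[
    \E_\sfp \Lambda^2 \le \frac{Z_{d - n}}{Z_d} \exp\left\{ \frac{n^2m^4}{2(d - n)} \right\} \le 2e^{\ttL_0/12},
\]
and \eqref{eq:second_moment} is proved.

\medskip
\noindent\textbf{Step 3: choice of the change point.}\quad
We have $\ttL_0 \ge 1$, $d/\eps_0^2 \le T^{2/3} \le e^{2\ttL_0/3}$ and $\ttL_0 \le 6e^{\ttL_0/6}$. Therefore
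\[
    n \le \frac{3d\ttL_0}{800\,\eps_0^2} \le e^{5\ttL_0/6}.
\]
Let $J = \lceil T/n \rceil$ and $\tau_j = T + jn < 2T$ for $0 \le j < J$. The events $\cE_j = \{\tau_j < \widehat\tau \le \tau_j + n\}$ are disjoint. Let $\p_\infty$ be the law of the stream without a change. Since $\p_\infty(\widehat\tau < \infty) \le \delta$, some $j$ satisfies
\[
    \p_\infty(\cE_j) \le \frac\delta J \le \delta \wedge \big(ne^{-\ttL_0}\big) \le \delta \wedge e^{-\ttL_0/6} \le \sqrt\delta \, e^{-\ttL_0/12}.
\]
Take $\tau^* = \tau_j$, and let $\p_\bu$ be the law of the stream that switches to $\sfq_\bu$ after round $\tau^*$. The event $\cE_j$ involves only $n$ post-change observations. By the Cauchy--Schwarz inequality and \eqref{eq:second_moment}, the average of $\p_\bu(\cE_j)$ over the sphere is at most
\[
    \sqrt{\p_\infty(\cE_j) \, \E_\sfp \Lambda^2} \le \sqrt2 \, \delta^{1/4}.
\]
Hence some $\bu$ satisfies $\p_\bu(\widehat\tau \le \tau^* + n) \le \delta + \sqrt2\,\delta^{1/4} < 1/2$, and we take $\sfq = \sfq_\bu$.
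\myendproof

\section{Auxiliary Results}

Both facts below are standard. We include the proofs to fix the constants.

\begin{Lem}[Bernstein's inequality]
    \label{lem:bernstein}
    Let $\xi_1, \dots, \xi_n$ be adapted to a filtration $(\cF_j)$, with $\E\big[e^{|\xi_j|/\sigma} \mid \cF_{j - 1}\big] \le 2$ for all $j$. For $0 < z \le n$, with probability at least $1 - e^{-z}$,
    \[
        \max_{t \le n} \sum_{j = 1}^t \big( \xi_j - \E[\xi_j \mid \cF_{j - 1}] \big) \le 2\sigma\sqrt{nz}.
    \]
\end{Lem}

\begin{proof}
    For $0 \le x \le 1/\sigma$, the exponential series gives $e^{x\xi} \le 1 + x\xi + x^2\sigma^2\big(e^{|\xi|/\sigma} - 1\big)$. Hence
    \[
        \E\big[e^{x\xi_j} \mid \cF_{j - 1}\big] \le \exp\big\{x\E[\xi_j \mid \cF_{j - 1}] + x^2\sigma^2\big\}.
    \]
    By Ville's inequality, the maximum is at most $z/x + nx\sigma^2$ with probability at least $1 - e^{-z}$. Take $x = \sigma^{-1}\sqrt{z/n}$.
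\end{proof}

\begin{Lem}
    \label{lem:net}
    Let $z > 0$, $N \ge 3d + z$ and $\eta = \sqrt{(3d + z)/N}$.
    \begin{enumerate}
        \item[(i)] Let $A_1, \dots, A_N$ be i.i.d.\ with mean $\oA$ and satisfy Assumption~\ref{as:subexp}. With probability at least $1 - 2e^{-z}$,
        \[
            \Bigg\| \frac1N \sum_{j = 1}^N \oA^{\,-1/2} A_j \oA^{\,-1/2} - I_d \Bigg\| \le 4B\eta.
        \]
        \item[(ii)] Let $\bg_1, \dots, \bg_N \in \R^d$ be independent and centered, with $\|\bu^\top \bg_j\|_{\psi_1} \le \sigma$ for all unit vectors $\bu$. With probability at least $1 - e^{-z}$, we have $\|N^{-1}\sum_j \bg_j\| \le 4\sigma\eta$.
    \end{enumerate}
\end{Lem}

\begin{proof}
    The unit sphere has a $1/4$-net of cardinality at most $9^d \le e^{3d}$. With maxima taken over this net, $\|M\| \le 2\max|\bu^\top M \bu|$ for every symmetric matrix $M$, and $\|\bg\| \le 2\max \bu^\top \bg$ for every vector $\bg$ \citep[Sections 4.2 and 4.4]{vershynin18}. Apply Lemma~\ref{lem:bernstein} at each point of the net with $3d + z$ in place of $z$, using both signs in case (i), and take the union bound.
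\end{proof}

\end{document}
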